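# Spurious cycles of divide-and-concur for a sphere and a line

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Douglas-Rachford iteration for a sphere and a secant line converges from almost every point. We show that its divide-and-concur form does not, once the line is given by sufficiently many linear equations whose smallest non-zero singular value is bounded below. Cycles attracting open sets of initial points then appear all along the chord. For a line through the centre we give an example in $\mathbf R^5$, and show that with $M$ such constraints the radius of local convergence has exact order $M^{-1/2}$. We also allow arbitrary closed sets alongside the sphere. If the iteration starts well inside the ball, on a short radial segment common to those sets, then its estimate of the solution never moves by more than $10M^{-1/8}$.

## 1 Introduction

Borwein and Sims [9] proposed a sphere and a line as the test case for the Douglas-Rachford method without convexity. For a secant line they proved local convergence. They conjectured convergence from every point off one hyperplane, and proved it for a line through the centre. After partial progress in [1], Benoist [7] proved the conjecture.

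Applications usually have many constraints, and the method is then run in a product space [13], where it is known as *divide-and-concur* [11]. This form appears in [9, Remark 1], followed by the example of linear equations. We ask whether the convergence theory survives when the line is supplied in that way, one equation at a time. It does not. With $M$ denoting the number of constraints, we prove the following.

* Take any line at distance $h<1$ from the centre, and any $r=p/q\in(h,1)$ with $p,q$ odd and coprime. If $M$ is large in terms of $h$, $r$ and the conditioning of the equations, then an open set of initial points is attracted to cycles of period $q$ which mistake a point of norm $r$ for a solution (Theorem 1).
* For $h=0$, fixed conditioning and large $M$, the radius of convergence about a solution has exact order $M^{-1/2}$ (Theorem 2). An attracting cycle already occurs for four coordinate hyperplanes in $\mathbf R^5$ (Example 1).
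* If the other constraints hold on a short radial segment about the initial point, and that point is well inside the ball, the iteration is trapped near it (Theorem 3). For a sphere and a suitable family of slabs, this gives failure from a random initial point with probability tending to one (Example 2).

The closest earlier result we know is that of Bauschke and Koch [5, Example 5.1]. They exhibit a cycle of the product space iteration for other non-convex constraints, and stress that performance depends on how constraints are represented. For two sets, cycles are known for a circle and a ray [2], are studied for an ellipse and a line in [8], and are tied to rationality for a doubleton and a hyperplane in [4]. In Theorems 1 and 2, by contrast, the two-set method solves the problem globally, and only the presentation of the convex set has changed.

### 1.1 Preliminaries

Let $S$ be the unit sphere of $X=\mathbf R^N$. For $x\ne0$ put $P_S(x)=x/\|x\|$ and $\Phi(x)=x-P_S(x)$. Let $A_1=S$, and let $A_2,\dots,A_M$ be closed sets with closest point projections $P_{A_k}$. Throughout,
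$$\varepsilon:=1/M,\qquad \gamma:=1-\varepsilon .$$

Give $X^M$ its Euclidean norm, and write $\bar x$ for the average of the *replicas* $x^k$ of $\mathbf x=(x^1,\dots,x^M)$. Let $A=\prod A_k$ and let $B$ be the diagonal. Thus $P_B\mathbf x=(\bar x,\dots,\bar x)$ and $\|\bar x\|=\sqrt\varepsilon\,\|P_B\mathbf x\|$. With $R=2P-I$, the *divide-and-concur scheme* is $\mathbf x_{n+1}=T\mathbf x_n$, where
$$T=\tfrac12(I+R_BR_A)=P_B-R_B(I-P_A).\tag{1.1}$$
In terms of the residuals $\lambda^k_n=x^k_n-P_{A_k}x^k_n$, it reads
$$x^k_{n+1}=\lambda^k_n+z_{n+1},\qquad z_{n+1}=\bar x_n-2\varepsilon\sum_k\lambda^k_n.\tag{1.2}$$

The points $P_{A_k}x^k_n$ are the *shadows*. Their average is $\bar x_{n+1}$, the current estimate of a solution. To *start at* $x_0\in X$ means to take $\mathbf x_0=(x_0,\dots,x_0)$. The scheme breaks down if some $x^1_n$ is zero.

An *odd fraction* is a number $r=p/q\in(-1,1]$ with $p,q$ odd and coprime and $q>0$. These are dense in $[-1,1]$. Given one, let $G$ consist of the $q$ even multiples of $1/q$ in $(-1,1)$, and for $m\in G$ put
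$$m':=m+r-\operatorname{sgn}(m+r).$$
Since $m+r$ is an odd multiple of $1/q$ in $(-2,2)$, we have $m'\in G$. Modulo 2 this map is translation by $(p+q)/q$. As $(p+q)/2$ is prime to $q$, it permutes $G$ cyclically.

Define $q$-periodic sequences by
$$m_0=0,\qquad m_{n+1}=m_n',\qquad \xi_n=m_n+r,\qquad t_n=1-1/|\xi_n| .$$
Then
$$\sum_{n=0}^{q-1}m_n=0,\qquad \frac1q\le|\xi_n|<2,\qquad m_{n+1}=t_n\xi_n.\tag{1.3}$$
If $r>0$ then $1-r\in G$, so **$t_n$ vanishes at least once in every period**.

## 2 Attracting cycles when $0\le h<1$

Let $L=hb+\mathbf Ra$, with $a,b$ orthonormal. In this section $A_2,\dots,A_M$ are hyperplanes with intersection $L$ and unit normals $\nu_2,\dots,\nu_M$. Put $K=\sum_{k\ge2}\nu_k\nu_k^{\mathsf T}$, and let $\kappa>0$ satisfy
$$\langle Kx,x\rangle\ge\kappa\|x\|^2\quad\text{for all }x\perp a.\tag{2.1}$$
For instance, $N-1$ orthonormal equations give $M=N$ and $\kappa=1$.

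Redundant equations are allowed. They are recorded by the subspace
$$\mathcal R=\Big\{(0,\sigma_2\nu_2,\dots,\sigma_M\nu_M):\sum\sigma_k\nu_k=0\Big\}.$$
Adding $\boldsymbol\rho\in\mathcal R$ changes no shadow, and $T(\mathbf x+\boldsymbol\rho)=T\mathbf x+\boldsymbol\rho$.

Fix an odd fraction $r\in(h,1]$, and let $c$ be either of the two points of $L$ with norm $r$. Put $e=c/r$, so that $\langle e,a\rangle\ne0$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. In this section, all implied constants and the meaning of "$M$ large" depend only on $h$, $r$ and $\kappa$. In particular they do not depend on $N$.

**Proposition 1.** *For $M$ large there is an orbit $(\mathbf x^*_n)$ of least period $q$ such that*
$$x^{*1}_n=\xi_ne+O(\varepsilon),\qquad P_{A_k}x^{*k}_n=c+O(\varepsilon)\quad(k\ge2),\qquad \|\mathbf x_0^*-(c,\dots,c)\|=O(\sqrt\varepsilon).$$

*Proof.* For $r=1$ take the fixed point $(c,\dots,c)$. In general, (1.2) shows that
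$$x^1_n=\lambda_{n-1}+z_n,\qquad x^k_n=\sigma^k_{n-1}\nu_k+z_n\quad(k\ge2)$$
is an orbit provided that
$$\lambda_n=\Phi(\lambda_{n-1}+z_n),\tag{2.2}$$
$$\sigma^k_n-\sigma^k_{n-1}=\langle\nu_k,z_n-c\rangle,\qquad z_{n+1}-z_n=\varepsilon(\Lambda_{n-1}-2\Lambda_n),\tag{2.3}$$
where $\Lambda_n=\lambda_n+\sum_{k\ge2}\sigma^k_n\nu_k$.

We first solve the linear equations (2.3), given a $q$-periodic sequence $\lambda_n=\sum_{\zeta^q=1}\hat\lambda(\zeta)\zeta^n$ whose mean $\hat\lambda(1)$ is orthogonal to $a$. For $\zeta\ne1$ they become $\hat\sigma^k=\zeta\,\nu_k^{\mathsf T}\hat z/(\zeta-1)$ and
$$\big[(\zeta-1)^2+(2\zeta-1)\varepsilon K\big]\hat z=-\varepsilon\zeta^{-1}(2\zeta-1)(\zeta-1)\hat\lambda .$$
The symmetric matrix $\varepsilon K$ has spectrum in $[0,1]$. For $0<t\le1$, the roots of $(\zeta-1)^2+(2\zeta-1)t$ have modulus $\sqrt{1-t}$. For $t=0$ they equal 1. So the bracket has an inverse bounded in terms of $q$ alone.

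For $\zeta=1$, the equations are solved by
$$\hat z(1)=c+\tau a,\qquad \hat\sigma^k(1)=-\langle\nu_k,K^{-1}\hat\lambda(1)\rangle,$$
where $\tau\in\mathbf R$ is arbitrary and the inverse is taken on $a^\perp$.

Thus $z_n=c+\tau a+\varepsilon(\Gamma\lambda)_n$ for a real linear operator $\Gamma$ of norm $O(1)$. It remains to solve
$$\lambda_n-\Phi\big(\lambda_{n-1}+c+\tau a+\varepsilon(\Gamma\lambda)_n\big)=0,\qquad\sum_{n=0}^{q-1}\langle\lambda_n,a\rangle=0.\tag{2.4}$$

Without the term $\varepsilon\Gamma\lambda$, this system has the solution $\lambda_n=m_{n+1}e$, $\tau=0$. Its derivative there sends $(\dot\lambda,\dot\tau)$ to
$$\Big(\dot\lambda_n-(ee^{\mathsf T}+t_n\Pi)(\dot\lambda_{n-1}+\dot\tau a)\Big)_n,\qquad\sum_n\langle\dot\lambda_n,a\rangle .$$
This map has an inverse of norm $O(1)$. Indeed, summing the $e$-components over a period determines $\dot\tau$. The $\Pi$-components then determine every $\Pi\dot\lambda_n$, because some $t_n$ is zero. The $e$-components determine the numbers $\langle\dot\lambda_n,e\rangle$ up to a common constant, and the last equation fixes that constant.

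The first two derivatives of $\Phi$ are bounded on $\|x\|\ge1/(2q)$, independently of $N$. So the omitted term is a perturbation of $C^1$ size $O(\varepsilon)$ on a ball of fixed radius. By the contraction principle, (2.4) has a solution with $\lambda_n=m_{n+1}e+O(\varepsilon)$ and $\tau=O(\varepsilon)$.

It follows that $z_n=c+O(\varepsilon)$. This gives the first two estimates and the least period. Also $\hat\sigma^k(\zeta)=O(\varepsilon)$ for $\zeta\neq1$, while
$$\sum_k\hat\sigma^k(1)^2\le\|\hat\lambda(1)\|^2/\kappa=O(\varepsilon^2)$$
by (1.3). Hence $\sum_k(\sigma_n^k)^2=O(\varepsilon)$, which gives the third estimate. $\square$

Stability is more delicate, since the available damping and the effect of the sphere's curvature both have order $\varepsilon$ per step. We show that the curvature cancels over a period.

**Proposition 2.** *There is $\delta_0>0$, depending only on $h,r,\kappa$, with the following property for $M$ large. If $\|\mathbf x_0-\mathbf x_0^*\|\le\delta_0$, then $\mathbf x_n-\mathbf x_n^*$ converges at a linear rate to a point of $\mathcal R$.*

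*Proof.* Put $\mathbf d_n=\mathbf x_n-\mathbf x_n^*$. Subtracting an element of $\mathcal R$, we may assume that $\mathbf d_0\perp\mathcal R$.

*Step 1: a linear model.* Put $\nu_1=e$, let $Q$ be the orthogonal projection onto $\prod_{k\ge1}\mathbf R\nu_k$, and let
$$T_0=P_B-R_BQ=\tfrac12\big(I+R_B(I-2Q)\big).$$
Since $R_B(I-2Q)$ is orthogonal,
$$\|\mathbf y\|^2-\|T_0\mathbf y\|^2=\|(I-T_0)\mathbf y\|^2=\|P_BQ\mathbf y\|^2+\|(I-P_B)(I-Q)\mathbf y\|^2.\tag{2.5}$$

By (2.1) and $\langle e,a\rangle\ne0$, we have $K+ee^{\mathsf T}\ge\kappa'I$ for some $\kappa'=\kappa'(h,r,\kappa)>0$. We claim that
$$\|(I-T_0)\mathbf y\|^2\ge\kappa'\varepsilon\|\mathbf y\|^2\quad\text{for }\mathbf y\perp\mathcal R.\tag{2.6}$$
This is the Friedrichs angle estimate of [3] in our setting, and we verify it directly.

Any relation $\sum_{k\ge1}\sigma_k\nu_k=0$ has $\sigma_1=0$, as one sees by pairing with $a$. So if $\mathbf y\perp\mathcal R$ and $Q\mathbf y=(\sigma_k\nu_k)$, then $\sigma$ is orthogonal to every such relation. Therefore
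$$\|P_BQ\mathbf y\|^2=\varepsilon\Big\|\sum\sigma_k\nu_k\Big\|^2\ge\kappa'\varepsilon\|Q\mathbf y\|^2 .$$
Moreover $\|P_B(I-Q)\|^2=\|(I-Q)P_B\|^2\le1-\kappa'\varepsilon$. So the last term of (2.5) is at least $\kappa'\varepsilon\|(I-Q)\mathbf y\|^2$, and (2.6) follows.

*Step 2: the non-linear terms.* Let $\delta\le1/(4q)$ be a small constant, to be chosen, and put $\theta=\delta+\sqrt\varepsilon$. Implied constants will not depend on $\delta$. Suppose that $\|\mathbf d_n\|\le\delta$ for $0\le n\le n_1$. For these $n$, put $v_n=\Pi d_n^1$ and define $f_n\perp e$ and $g_n\in\mathbf R$ by
$$\Phi(x_n^1)-\Phi(x_n^{*1})=\langle d_n^1,e\rangle e+f_n+g_ne .$$

For $x=te+v$ with $v\perp e$ and $t\neq0$,
$$\Pi\Phi(x)=\Big(1-\frac1{\|x\|}\Big)v,\qquad\langle\Phi(x),e\rangle=t-\operatorname{sgn}t+\frac{(\operatorname{sgn}t)\|v\|^2}{\|x\|(\|x\|+|t|)} .$$
Since $x_n^{*1}=\xi_ne+O(\varepsilon)$, these formulas give
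$$\begin{aligned}f_n&=t_nv_n+O\big(\theta\|v_n\|+\varepsilon\|\mathbf d_n\|\big),\\ g_n&=O\big(\|v_n\|^2+\varepsilon\|v_n\|+\varepsilon^2\|\mathbf d_n\|\big).\end{aligned}\tag{2.7}$$

Write $\iota x=(x,0,\dots,0)$. By (1.1),
$$\mathbf d_{n+1}=T_0\mathbf d_n-R_B\iota(f_n+g_ne).$$
Set $f_{-1}=0$ and $\mathbf y_n=\mathbf d_n-\iota f_{n-1}$. As $T_0\iota f=P_B\iota f$ for $f\perp e$, we get
$$\mathbf y_{n+1}=T_0\mathbf y_n+\mathbf F_n,\qquad\mathbf F_n=P_B\iota(f_{n-1}-2f_n)-g_nR_B\iota e.\tag{2.8}$$
The space $\mathcal R$ is orthogonal to $B$ and to $\iota X$, and is fixed pointwise by $T_0^{\mathsf T}$. So every $\mathbf y_n$ and $\mathbf d_n$ is orthogonal to $\mathcal R$.

Put
$$\ell_n=\|(I-T_0)\mathbf y_n\|,\qquad w_n=\Pi\bar y_n,\qquad\omega_n=\ell_n+\|v_n\|+\|f_{n-1}\| .$$
By (2.6), $w_n=O(\ell_n)$ and $\sqrt\varepsilon\|\mathbf d_n\|=O(\omega_n)$. Hence (2.7) yields
$$f_n=t_nv_n+O(\theta\omega_n),\qquad\mathbf F_n=O(\theta\omega_n),\qquad\|\mathbf y_n\|\,|g_n|=O(\theta\omega_n^2).$$
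Taking squared norms in (2.8), we obtain
$$\|\mathbf y_{n+1}\|^2=\|\mathbf y_n\|^2-\ell_n^2+2\langle w_n,f_{n-1}-2f_n\rangle+O(\theta\omega_n^2).\tag{2.9}$$

By (2.5), the averages of $(I-T_0)\mathbf y_n$ and of $Q\mathbf y_n$ have norm at most $\sqrt\varepsilon\,\ell_n$. So the average and the first replica of (2.8) give, respectively,
$$w_{n+1}=w_n+O(\theta\omega_n),\qquad v_{n+1}=t_nv_n+w_n+O(\theta\omega_n).\tag{2.10}$$

*Step 3: cancellation.* Put $u_n=v_n-(\xi_n/r)w_n$. Since $\xi_{n+1}=t_n\xi_n+r$,
$$u_{n+1}=t_nu_n+O(\theta\omega_n),\qquad f_n=\frac{m_{n+1}}r\,w_n+t_nu_n+O(\theta\omega_n).\tag{2.11}$$

Let $|\cdot|_2$ denote the $\ell^2$ norm over $0\le n\le n_1$, and let $D=\|\mathbf d_0\|$. We have $|t_n|\le q$, and any $q$ consecutive $t_n$ have product zero. Hence
$$|u|_2=O(D+\theta|\omega|_2).$$
Consequently $|v|_2$, $|f|_2$ and $|\omega|_2$ are all $O(D+|\ell|_2+\theta|\omega|_2)$. For small $\theta$ this gives
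$$|\omega|_2=O(D+|\ell|_2).\tag{2.12}$$

From (2.10), (2.11) and the Cauchy-Schwarz inequality,
$$\sum_{n=0}^{n_1}\langle w_n,f_{n-1}-2f_n\rangle=\frac1r\sum_{n=0}^{n_1}(m_n-2m_{n+1})\|w_n\|^2+O\big(|\ell|_2(D+\theta|\omega|_2)\big).$$
By (1.3), the sums of $m_n-2m_{n+1}$ over intervals are bounded. By (2.10), $\|w_{n+1}\|^2-\|w_n\|^2=O(\theta\omega_n^2)$. Summation by parts therefore bounds the sum on the right by $O(D^2+\theta|\omega|_2^2)$.

Summing (2.9) and using (2.12), we arrive at
$$\|\mathbf y_{n_1+1}\|^2+|\ell|_2^2=O\big(D^2+D|\ell|_2+\theta|\ell|_2^2\big).$$
Now fix $\delta$ small enough, and take $M$ large enough, to absorb the last term. Then $|\ell|_2$, $|\omega|_2$, $|f|_2$ and $\|\mathbf y_{n_1+1}\|$ are all $O(D)$. So there is $C\ge1$, independent of $n_1$, with
$$\|\mathbf d_{n_1+1}\|\le C\|\mathbf d_0\|,\qquad\varepsilon\sum_{n=0}^{n_1}\|\mathbf d_n\|^2\le C\|\mathbf d_0\|^2 .$$

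With $\delta_0=\delta/C$, induction gives $\|\mathbf d_n\|\le\delta$ for every $n$. The same estimates apply from any initial time $j$. Thus the finite tails $\Sigma_j=\sum_{n\ge j}\|\mathbf d_n\|^2$ satisfy $\varepsilon\Sigma_j\le C(\Sigma_j-\Sigma_{j+1})$, and so they decay geometrically. $\square$

Combining the two propositions, we have the following.

**Theorem 1.** *Let $0\le h<1$ and $\kappa>0$. Let $r=p/q\in(h,1]$ be an odd fraction, and let $c\in L$ have norm $r$. There are positive constants $M_0,c_0,C$, depending only on $h,r,\kappa$, such that the following holds whenever $M\ge M_0$ and $L$ is given by $M-1$ hyperplanes satisfying (2.1).*

*Every orbit with $\|\mathbf x_0-(c,\dots,c)\|\le c_0$ converges at a linear rate to a cycle of least period $q$, on which $\|\bar x_n-c\|\le C/M$. In particular, this holds when the scheme starts at any $x_0$ with $\|x_0-c\|\le c_0/\sqrt M$.*

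*These cycles all have the same shadows, and they coincide if the normals are linearly independent. For $r=1$ the limit is a fixed point whose shadows all equal the solution $c$.*

Applying this to finitely many odd fractions at once gives the next statement.

**Corollary 1.** *Fix $0\le h<1$, $\kappa>0$ and $\delta>0$. For all sufficiently large $M$, and every presentation of $L$ satisfying (2.1), each point of the chord $\{x\in L:\|x\|\le1\}$ is within $\delta$ of a non-empty open set of starting points from which the scheme does not converge. The number of distinct periods so obtained tends to infinity with $M$.*

**Remark 1 (the shadows).** When $0<h<r<1$ and $M$ is large, inspecting the shadows individually does not reveal a solution either. On the cycle, those on the hyperplanes have norm $r+O(\varepsilon)$. The shadow on the sphere is $\pm e+O(\varepsilon)$, and $\langle\pm e,b\rangle=\pm h/r\ne h$. When $h=0$ the points $\pm e$ happen to be feasible, although the scheme still fails to converge. $\Diamond$

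## 3 The radius of convergence when $h=0$

Let $e$ be a unit vector, and consider states of the form
$$x^1=(\eta+\gamma\mu)e,\qquad x^2=\dots=x^M=(\eta-\varepsilon\mu)e .$$
Here $\bar x=\eta e$, and the state is diagonal exactly when $\mu=0$. For as long as $x^k\in A_k$ for all $k\ge2$, the scheme (1.2) reduces to
$$\mu_{n+1}=\gamma\mu_n+\eta_n-s_n,\qquad\eta_{n+1}=\eta_n-\varepsilon\mu_{n+1},\tag{3.1}$$
$$s_n=\operatorname{sgn}(\gamma\mu_n+\eta_n).\tag{3.2}$$
This is always the case when the $A_k$ are hyperplanes meeting in $L=\mathbf Ra$ and $e=a$.

Eliminating $\eta$ gives $\mu_{n+2}\equiv2\gamma\mu_{n+1}-\gamma\mu_n\pmod 2$. This is a second order digital filter with overflow, and the existence of sustained oscillations in such filters is classical [10].

Let $(\tilde\mu_n,\tilde\eta_n)$ be the difference of two solutions of (3.1), and let $E_n=\gamma\tilde\mu_n^2+M\tilde\eta_n^2$ be their squared distance in $X^M$. If both use the same $s_n$, then direct expansion gives
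$$\tilde\mu_{n+1}=\gamma\tilde\mu_n+\tilde\eta_n,\qquad\tilde\eta_{n+1}=\tilde\eta_n-\varepsilon\tilde\mu_{n+1},\qquad E_{n+1}=\gamma E_n.\tag{3.3}$$
In any case, the Cauchy-Schwarz inequality gives
$$(\gamma\tilde\mu_n+\tilde\eta_n)^2\le E_n.\tag{3.4}$$

**Proposition 3.** *Let $r=p/q$ be an odd fraction with $q\ge3$ and $q^2\le M$. With the prescribed signs $s_n=\operatorname{sgn}\xi_n$, the recurrence (3.1) has a $q$-periodic solution $\mu_n^*=m_n+\alpha_n$, $\eta_n^*=r+\beta_n$. The sequence $\alpha$ has mean zero, and*
$$|\alpha_n|\le q^2\varepsilon,\qquad|\beta_n|\le q\varepsilon,\qquad|\alpha_{n+1}-\alpha_n|\le2q\varepsilon .$$

*Proof.* By (3.3) the $q$-step map is a contraction, so a periodic solution exists. It satisfies
$$\alpha_{n+1}-\alpha_n=\beta_n-\varepsilon\mu_n^*,\qquad\beta_{n+1}-\beta_n=-\varepsilon\mu_{n+1}^*.\tag{3.5}$$
Summing over a period shows that $\mu^*$, $\alpha$ and $\beta$ have mean zero.

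A $q$-periodic sequence of mean zero is bounded by $q/2$ times its largest increment. With $U=\max|\mu_n^*|$, we get $|\beta_n|\le q\varepsilon U/2$. Hence $|\alpha_{n+1}-\alpha_n|\le q\varepsilon U$ and $|\alpha_n|\le q^2\varepsilon U/2$. It follows that $U\le1+U/2$, so $U\le2$. $\square$

**Theorem 2.** *Let $L=\mathbf Ra$ be given by $M-1$ hyperplanes. Let $R$ be the radius of the largest open ball about $a$ from every point of which the scheme converges. If $M\ge126$, then $R\le13/\sqrt M$. Under (2.1), $R\ge c_0/\sqrt M$ for $M\ge M_0$, where $c_0>0$ and $M_0$ depend only on $\kappa$.*

*Proof.* The lower bound is the case $r=1$ of Theorem 1.

For the upper bound, let $q=2k+1\ge3$ be the largest odd integer with $14q^2\le M$, and take $r=1-2/q$. Then $m_n=-2n/q$ for $|n|\le k$, so $m$ is an odd sequence. By (3.5),
$$\alpha_{n+1}-2\alpha_n+\alpha_{n-1}=-\varepsilon\mu_n^*-\varepsilon(\mu_n^*-\mu_{n-1}^*).$$

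The even part of $\mu^*$ is $\alpha_n^+=(\alpha_n+\alpha_{-n})/2$. The variation of $\mu^*$ over a period is at most $4+2q^2\varepsilon\le6$. Taking even parts, we see that the absolute second differences of $\alpha^+$ sum over a period to at most $q\varepsilon\max|\alpha^+|+6\varepsilon$. This quantity also bounds the increments of $\alpha^+$, since they have mean zero. Hence
$$\max|\alpha^+|\le\tfrac q2\big(q\varepsilon\max|\alpha^+|+6\varepsilon\big),$$
and so $\max|\alpha^+|\le6q\varepsilon$.

In particular $|\alpha_0|\le6q\varepsilon<1/(2q)$. Since $-k\equiv k+1\pmod q$, we also have $|\alpha_{\pm k}|\le7q\varepsilon\le1/(2q)$. The sequence $\mu^*$ is strictly decreasing on $[-k,k]$, because $2q\varepsilon<2/q$. Therefore
$$|\mu_n^*|\le1-\frac1{2q}\quad\text{for all }n.$$

Start the scheme at $\eta_0^*a$ and compare it with the periodic solution. We have $E_0=\gamma\alpha_0^2<(2q)^{-2}$. Whenever $E_n<(2q)^{-2}$, (3.4) gives
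$$|\gamma\mu_n+\eta_n-\operatorname{sgn}\xi_n|\le|\mu_{n+1}^*|+\sqrt{E_n}<1 .$$
Then the true sign (3.2) is the prescribed one, and $E_{n+1}=\gamma E_n$. By induction, the orbit tends to a non-constant cycle.

Finally $q\ge\frac35\sqrt{M/14}$, so $|\eta_0^*-1|\le2/q+q\varepsilon<13/\sqrt M$. $\square$

Attracting cycles do not need $M$ to be very large.

**Example 1 (five dimensions).** In $\mathbf R^5$ take $S$ and the hyperplanes $A_k=\{x:x(k)=0\}$ for $k=2,\dots,5$. Substitution in (1.2) verifies the following cycle, in which $x^2=\dots=x^5$:
$$157\,(x^1,x^2):\quad(147a,17a)\to(37a,47a)\to(-27a,93a)\to(147a,17a).$$

Along this cycle the derivative of $T$ acts on each coordinate of $\mathbf R^5$ separately. In the first coordinate it has spectral radius $\sqrt{4/5}$, by (3.3). In coordinate $k\ge2$, the three replicas other than $x^1$ and $x^k$ agree after one step. On $x^1$, $x^k$ and that common value, the derivative is
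$$\frac15\begin{pmatrix}1+3t&-1&3\\1-2t&4&3\\1-2t&-1&3\end{pmatrix},\qquad t=1-\frac1{\|x^1\|}=-\frac{10}{147},\ -\frac{120}{37},\ -\frac{130}{27}.$$

Let $\pi_1,\pi_2,\pi_3$ be the elementary symmetric functions of these three values of $t$. The product of the three matrices has characteristic polynomial
$$\zeta^3-\frac{32+7\pi_1-3\pi_2+27\pi_3}{125}\,\zeta^2+\frac{64-16\pi_1-11\pi_2-10\pi_3}{125}\,\zeta-\frac{27\pi_3}{125}.$$
To within $10^{-4}$ in each coefficient, this is $\zeta^3+0.8164\zeta^2+0.2147\zeta+0.2295$. It changes sign on $(-0.9,-0.8)$. The other two roots then have product in $(0.25,0.29)$ and sum of modulus less than $0.1$. So they are conjugate, with modulus less than $0.54$. Hence the cycle attracts an open subset of $X^5$.

The diagonal point with replicas $a/4$ is within $16/157$ of the second point of the cycle, while $\|x^1\|\ge27/157$ along the cycle. By (3.3) and (3.4), it is attracted. So the scheme fails to converge from every starting point near $a/4$. Linearly attracting cycles persist under perturbation, so the same is true when $x(2)=0$ is replaced by $x(2)=h$ for any sufficiently small $h$. $\Diamond$

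## 4 Behaviour when the other constraints are satisfied

So far we have considered orbits which begin close to a cycle. For the recurrence (3.1), (3.2) there is a global statement: an orbit which reaches an odd fraction of small denominator can never leave its vicinity. In the next proposition, $\operatorname{sgn}0$ may be either $1$ or $-1$.

**Proposition 4.** *Let $r=p/q$ be an odd fraction with $q\ge3$, and let $M\ge(3q)^8$. Suppose that a solution of (3.1), (3.2) has $|\mu_{n_0}|\le1$ and $|\eta_{n_0}-r|\le\varepsilon$. Then $|\mu_n|\le1$ and $|\eta_n-r|\le2\sqrt\varepsilon/q$ for all $n\ge n_0$.*

*Proof.* Put $d=1/q$ and $y_n=\eta_n-r$. Note that $q^4\sqrt\varepsilon\le1/81$ and $|r|\le1-2d$. Also, $|\mu_n|\le1$ and $|\eta_n|\le1$ imply $|\mu_{n+1}|\le1$.

When $|\mu_n|\le1$, write $\mu_n=g_n+\varphi_n$ with $g_n\in G$ and $|\varphi_n|\le d$. Then
$$\gamma\mu_n+\eta_n=g_n+r+\psi_n,\qquad\psi_n:=\varphi_n+y_n-\varepsilon\mu_n,$$
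so $\varphi_{n+1}-\psi_n$ is a multiple of $2d$. Call $n$ a *slip* if this multiple is non-zero. If $n$ is not a slip, then $g_n+r-s_n=g_{n+1}$ lies in $(-1,1)$. This forces $s_n=\operatorname{sgn}(g_n+r)$ and $g_{n+1}=g_n'$.

Regard the sequences of Proposition 3 as functions on $G$, by setting $\alpha(m_n)=\alpha_n$ and $\beta(m_n)=\beta_n$. Put
$$\tilde\mu_n=\varphi_n-\alpha(g_n),\qquad\tilde\eta_n=y_n-\beta(g_n),\qquad E_n=\gamma\tilde\mu_n^2+M\tilde\eta_n^2 .$$
Then (3.3) holds whenever $n$ is not a slip. In all cases,
$$\gamma\tilde\mu_n+\tilde\eta_n=\psi_n-\alpha(g_n').\tag{4.1}$$

Call a time $j$ *good* if $|\mu_j|\le1$, $|y_j|\le3q\varepsilon$, and
$$\tilde\mu_j>0\ \Rightarrow\ y_j\le2\varepsilon,\qquad\qquad\tilde\mu_j<0\ \Rightarrow\ y_j\ge-2\varepsilon .$$
The time $n_0$ is good. At any good time $j$,
$$E_j\le(d+q^2\varepsilon)^2+16q^2\varepsilon\le d^2(1+17q^4\varepsilon).\tag{4.2}$$
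From $j$ up to and including the next slip, or for ever if there is none, we have $E_i\le E_j$. Hence, inductively,
$$|y_i|+\varepsilon\le2d\sqrt\varepsilon,\qquad|\mu_{i+1}|\le1.\tag{4.3}$$
It therefore suffices to show that if $n\ge j$ is the next slip, then $n+1$ is good.

By (4.3), $|\psi_n-\varphi_n|\le2d\sqrt\varepsilon$, so $\varphi_{n+1}=\psi_n\pm2d$. The two cases are symmetric, and we suppose that $\varphi_{n+1}=\psi_n-2d$. Then $\psi_n\ge d\ge\varphi_n$, which gives
$$y_n\ge-\varepsilon,\qquad\tilde\mu_n>d/2,\qquad\tilde\mu_{n+1}<0 .$$

By (3.4) and (4.1),
$$E_n\ge(d-q^2\varepsilon)^2\ge d^2\exp(-q^4\varepsilon).$$
Since $E_n=\gamma^{n-j}E_j$, comparison with (4.2) gives $n-j\le18q^4$.

Between times $j$ and $n$, each step changes $\tilde\mu_i$ by $|\tilde\eta_i-\varepsilon\tilde\mu_i|\le2d\sqrt\varepsilon$. The total change is at most $36d/81<d/2$. Thus $\tilde\mu_i>0$ for $j\le i\le n$.

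As $j$ is good, it follows that $y_j\le2\varepsilon$. By (3.3), $\tilde\eta_i$ decreases on $[j,n]$, so $y_n\le y_j+2q\varepsilon$. Since $|y_{n+1}-y_n|\le\varepsilon$, we conclude that
$$-2\varepsilon\le y_{n+1}\le(2q+3)\varepsilon\le3q\varepsilon .$$
Together with $\tilde\mu_{n+1}<0$, this shows that $n+1$ is good. $\square$

**Theorem 3.** *Let $\delta=10M^{-1/8}$ and $0<\|x_0\|\le1-2\delta$, and put $e=x_0/\|x_0\|$. Let $A_2,\dots,A_M$ be any closed sets containing the segment $[x_0-\delta e,\,x_0+\delta e]$. Start the scheme at $x_0$. Then, for as long as it is defined, $\bar x_n$ and the shadows on $A_2,\dots,A_M$ remain in that segment, and the shadow on $S$ is $\pm e$. In particular, $\bar x_n$ stays at distance at least $\delta$ from $S$.*

*Proof.* Put $u=M^{1/8}$. The hypothesis on $x_0$ forces $u>20$. Let $q_0$ be the largest odd integer not exceeding $u/3$. Then $q_0>7u/30$, so $2/q_0<9/u$.

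Choose consecutive odd multiples $r_-\le\|x_0\|\le r_+$ of $1/q_0$ in $(-1,1)$. In lowest terms, both are odd fractions to which Proposition 4 applies.

Consider (3.1), (3.2) with $\mu_0=0$ and $\eta_0=\|x_0\|$. While $\eta_n\in[r_-,r_+]$, we have $|\mu_{n+1}|\le1$, so $\eta_n$ moves by at most $\varepsilon$ per step. It therefore cannot leave this interval without first coming within $\varepsilon$ of an endpoint. From then on it stays within $\sqrt\varepsilon$ of that endpoint, by Proposition 4.

Hence $|\mu_n|\le1$ for all $n$. Both $\eta_n$ and $\eta_n-\varepsilon\mu_n$ differ from $\|x_0\|$ by at most $9/u+\sqrt\varepsilon+\varepsilon\le\delta$. So $(\eta_n-\varepsilon\mu_n)e$ always lies in $A_2\cap\dots\cap A_M$, and by induction the scalar recurrence describes the actual orbit. $\square$

For a line through the centre, Theorem 3 applies to every presentation and to every non-zero point of the chord at distance at least $2\delta$ from its ends. For constraints with interior it applies to large open sets.

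**Example 2 (slabs).** In $\mathbf R^N$ take $S$ and the $N$ slabs $|x(k)|\le\frac32N^{-1/2}$. Every vertex of the cube $[-N^{-1/2},N^{-1/2}]^N$ lies on $S$ and in the interior of every slab.

Choose $x_0$ uniformly from this cube. As $N\to\infty$, we have $\|x_0\|\to1/\sqrt3$ and $\sqrt N\|x_0\|_\infty\to1$ in probability. So, with probability tending to one, Theorem 3 applies and $\sqrt N\|e\|_\infty>3/2$. In that event neither $\bar x_n$ nor any shadow is ever feasible, and none of them has a feasible cluster point. $\Diamond$

## 5 Some final remarks

**Remark 2 (order of reflections).** Reflecting first in the diagonal gives the operator $R_BTR_B$; see [6]. Since $R_B$ fixes diagonal points and preserves averages, the sequence $\bar x_n$ from a given starting point is unchanged. So this order offers no remedy. $\Diamond$

**Remark 3 (weights).** We have treated the scheme of [9, Remark 1], with equal weights and full replicas. Gravel and Elser [11] also allow unequal weights, and report better performance in sphere packing when the active constraints are weighted more heavily. Theorem 3 shows that inactive constraints, at equal weight, can prevent convergence altogether. $\Diamond$

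Local convergence at transversal intersections is known in much greater generality [12]. Theorems 1 and 2 show how little of it can be made global for divide-and-concur, even for a sphere and a line.

We have not optimized the constants or the exponent $1/8$ in Theorem 3. We also do not know whether $M^{-1/2}$ is the exact order of the radius of convergence when $h>0$. Example 1 leaves the smallest cases open.

**Question 1.** *For a sphere and a secant line given by $N-1$ orthonormal equations in $\mathbf R^N$, with $N\le4$, does divide-and-concur converge from almost every starting point?*
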